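\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,cite,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Th}{\mathcal T_h}
\newcommand{\dT}{\partial\mathcal T_h}
\newcommand{\bb}{\bm\beta}
\newcommand{\bn}{\bm n}
\newcommand{\G}{\bm G}
\newcommand{\hh}{\mathsf h}
\newcommand{\A}{\mathscr A}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A Sharp Stabilization Condition for an HDG Method for Distributed Control of Convection Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which stabilization functions make the equal-order hybridizable discontinuous Galerkin (HDG) method of degree $k\ge0$ optimal for a distributed convection diffusion control problem. We consider all uniformly bounded, facewise uniformly Lipschitz stabilizations, of any sign. On quasi-uniform simplicial meshes, the optimal $O(h^{k+1})$ estimate for $H^{k+2}$ solutions holds if and only if the means of the state and adjoint stabilizations over the element boundaries stay away from zero. Neither positivity nor the usual relation between the two functions is needed. If that relation holds wherever the means degenerate, the method is still well posed on fine meshes, and we find its worst-case error up to constants. For example, pure upwinding has order exactly $k+1/2$ for Poiseuille flow.
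\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedral domain with boundary $\Gamma$. Fix $\gamma>0$ and a divergence free field $\bb\in[W^{1,\infty}(\Omega)]^d$. We study the problem of minimizing
\[
J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2
\]
over controls $u$, where the state $y$ solves \eqref{opt_a} below. The minimizer is characterized by
\begin{subequations}\label{opt}
\begin{align}
-\Delta y+\bb\cdot\nabla y&=f+u\quad\text{in }\Omega,& y&=g\quad\text{on }\Gamma,\label{opt_a}\\
-\Delta z-\bb\cdot\nabla z&=y_d-y\quad\text{in }\Omega,& z&=0\quad\text{on }\Gamma,\\
z&=\gamma u\quad\text{in }\Omega.
\end{align}
\end{subequations}

Hybridizable discontinuous Galerkin (HDG) methods \cite{CGL} were applied to distributed control of the Poisson equation by Zhu and Celiker \cite{ZC}, and to \eqref{opt} by Hu, Shen, Singler, Zhang, and Zheng \cite{HSSZZ}. The method of \cite{HSSZZ} uses polynomials of degree $k$ for all unknowns, including the fluxes $\bm q=-\nabla y$ and $\bm p=-\nabla z$. It has one stabilization function $\tau_1$ for the state and another, $\tau_2$, for the adjoint state. It was shown to converge with order $k+1$ on convex domains if
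\begin{equation}\label{old}
\tau_1\text{ is piecewise constant},\qquad \tau_1=\tau_2+\bb\cdot\bn,\qquad \tau_1-\tfrac12\bb\cdot\bn>0 .
\end{equation}
These conditions are retained in later work. Liu and Zhang \cite{LZ} use a version of them to obtain estimates that are explicit in $\gamma$, and Henr\'iquez and Solano \cite{HS} use them on curved domains.

Sign conditions are also standard for a single PDE. The projection analysis of Cockburn, Gopalakrishnan, and Sayas \cite{CGS} takes $\tau\ge0$ and $\tau\not\equiv0$ on each element boundary, and gives an upper bound that contains $1/\max\tau$. Chen and Cockburn \cite{CC} extended this analysis to convection diffusion, and analyses that avoid elliptic regularity appear in \cite{Lee,JWY}. Lee and Rhebergen \cite{LR} use a negative $\tau$, but only where the diffusion coefficient is negative. For wave problems, values of $\tau$ for which the method breaks down were found in \cite{GLOP}.

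We ask which pairs $(\tau_1,\tau_2)$ actually give an optimal method for \eqref{opt}, and what happens for the others. We are not aware of earlier work on this question. We consider all $\tau_i$ that are uniformly bounded and uniformly Lipschitz on each face. For these, the answer depends only on the means
\begin{equation}\label{mean}
t_i|_K=\frac1{|\partial K|}\int_{\partial K}\tau_i,\qquad i=1,2.
\end{equation}
On quasi-uniform simplicial meshes, the estimate
\begin{equation}\label{optimal}
\|y-y_h\|+\|z-z_h\|+\|u-u_h\|+\|\bm q-\bm q_h\|+\|\bm p-\bm p_h\|\le Ch^{k+1}\big(\|y\|_{k+2,\Omega}+\|z\|_{k+2,\Omega}\big)
\end{equation}
for the $L^2$ errors holds for all small $h$ if and only if $|t_1|$ and $|t_2|$ stay away from zero. The two functions may be unrelated, they may be negative, and they may change sign on the boundary of a single element. The domain need not be convex.

The relation $\tau_1=\tau_2+\bb\cdot\bn$ matters only on elements where a mean is $O(h)$. If it holds there, the discrete optimality system is well posed for small $h$, even when the discrete state equation is singular. The worst-case error over $W^{k+2,\infty}$ solutions is then comparable to
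\[
h^{k+1}\sum_{i=1}^2\Big\|\frac1{|t_i|+h}\Big\|_{L^2(\Omega)} ,
\]
and for $k\ge1$ there is a similar formula for the fluxes alone. If the relation fails on one such element, the system can be singular. Throughout, $\gamma$ and the diffusion coefficient are fixed.

Section \ref{sec:HDG} recalls the method, and Section \ref{sec:analysis} contains the results and their proofs. In Section \ref{sec:examples} we derive the exact rates for constant, sign-changing, central, and upwind stabilizations.

\section{HDG scheme for the optimal control problem}\label{sec:HDG}

The norm of $W^{m,r}(\Omega)$ is written $\|\cdot\|_{m,r}$. The norm and seminorm of $H^m(D)$ are $\|\cdot\|_{m,D}$ and $|\cdot|_{m,D}$. We write $\|\cdot\|_D$ for the $L^2(D)$ norm and omit $D=\Omega$.

Let $\Th$ be a conforming, shape-regular simplicial mesh of $\Omega$. An element $K$ has diameter $h_K$ and outward unit normal $\bn$. The function $\hh$ equals $h_K$ on $K$, and $h=\max_K h_K\le1$. The $L^2$ inner products on $K$ and $\partial K$ are $(\cdot,\cdot)_K$ and $\langle\cdot,\cdot\rangle_{\partial K}$, and their sums over the mesh are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle_{\dT}$. Derivatives are taken elementwise.

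Let $\mathcal P^k$ be the polynomials of degree at most $k$, with $\mathcal P^{-1}=\{0\}$. Let $W_h$ be the discontinuous piecewise $\mathcal P^k$ functions and $\bm V_h=[W_h]^d$. Let $M_h(o)$ be the functions on the mesh faces that lie in $\mathcal P^k(e)$ on each interior face $e$ and vanish on $\Gamma$. We write $P$ for the $L^2$ projection onto $W_h$ or $\bm V_h$.

\subsection{The HDG Formulation}

The unknowns in the method of \cite{HSSZZ} are $\bm q_h,\bm p_h\in\bm V_h$, $y_h,z_h\in W_h$, and two traces $\widehat y_h,\widehat z_h$. The traces lie in $\mathcal P^k(e)$ on interior faces, while $\widehat y_h=g$ and $\widehat z_h=0$ on $\Gamma$. With $u_h=\gamma^{-1}z_h$, the equations are
\begin{subequations}\label{HDG}
\begin{align}
(\bm q_h,\bm r)-(y_h,\nabla\cdot\bm r)+\langle\widehat y_h,\bm r\cdot\bn\rangle_{\dT}&=0,\\
-(\bm q_h+\bb y_h,\nabla w)+\langle\widehat{\bm q}_h\cdot\bn+\bb\cdot\bn\,\widehat y_h,w-\widehat w\rangle_{\dT}&=(f+u_h,w),\\
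(\bm p_h,\bm r)-(z_h,\nabla\cdot\bm r)+\langle\widehat z_h,\bm r\cdot\bn\rangle_{\dT}&=0,\\
-(\bm p_h-\bb z_h,\nabla w)+\langle\widehat{\bm p}_h\cdot\bn-\bb\cdot\bn\,\widehat z_h,w-\widehat w\rangle_{\dT}&=(y_d-y_h,w)
\end{align}
\end{subequations}
for all $(\bm r,w,\widehat w)\in\bm V_h\times W_h\times M_h(o)$, where
\[
\widehat{\bm q}_h\cdot\bn=\bm q_h\cdot\bn+\tau_1(y_h-\widehat y_h),\qquad
\widehat{\bm p}_h\cdot\bn=\bm p_h\cdot\bn+\tau_2(z_h-\widehat z_h).
\]
The real functions $\tau_1,\tau_2$ are given on each $\partial K$, so they may be double valued on interior faces.

\subsection{Elimination of the fluxes}

Set $X_h=W_h\times M_h(o)$. We denote a pair $(v,\widehat v)$ by $v$ and put $[v]=v-\widehat v$ on each $\partial K$. Norms and inner products over elements refer to the first entry of the pair. The discrete gradient $\G v\in\bm V_h$ is defined by
\begin{equation}\label{defG}
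(\G v,\bm r)_K=-(v,\nabla\cdot\bm r)_K+\langle\widehat v,\bm r\cdot\bn\rangle_{\partial K}=(\nabla v,\bm r)_K-\langle[v],\bm r\cdot\bn\rangle_{\partial K}
\end{equation}
for all $\bm r\in[\mathcal P^k(K)]^d$. With $\bb_1=\bb$ and $\bb_2=-\bb$, let $a_i=\sum_Ka_i^K$, where
\[
a_i^K(v,w)=(\G v,\G w)_K-(\bb_iv,\nabla w)_K+\langle\bb_i\cdot\bn\,\widehat v+\tau_i[v],[w]\rangle_{\partial K}.
\]
If $\widehat w=0$, integration by parts gives
\begin{equation}\label{strong}
a_i^K(v,w)=(\G v,\G w)_K+(\bb_i\cdot\nabla v,w)_K+\langle(\tau_i-\bb_i\cdot\bn)[v],w\rangle_{\partial K}.
\end{equation}

Put $\omega=\gamma^{-1/2}$, $Y=(y,\omega z)$, and $Y_h=(y_h,\omega z_h)$, the latter with its traces. For $v=(v_1,v_2)$ define
\[
\A_i^K(v,w)=a_i^K(v_i,w)+(-1)^i\omega(v_{3-i},w)_K,\qquad \A_i=\sum_K\A_i^K .
\]
Then \eqref{HDG} is equivalent to $\bm q_h=-\G y_h$, $\bm p_h=-\G z_h$, and
\begin{equation}\label{primal}
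\A_1(Y_h,w)=(f,w),\qquad \A_2(Y_h,w)=\omega(y_d,w)\qquad\text{for all }w\in X_h.
\end{equation}
Operators act on $v=(v_1,v_2)$ componentwise, and a squared norm of $v$ is the sum of the squared norms of its components.

\section{Error Analysis}\label{sec:analysis}

\subsection{Main result}

Our standing assumption is the following.
\begin{description}
\item[(H1)] $\|\tau_i\|_{W^{1,\infty}(e)}\le\Lambda$ for $i=1,2$ and every face $e$ of every element.
\end{description}
The constants in $\lesssim$, $\gtrsim$, $\approx$, and $O(\cdot)$ depend only on $\Omega$, $k$, $\gamma$, $\bb$, $\Lambda$, and the shape regularity. The same is true of the constants $h_0$ and $L$ below. For solvability and the upper bounds we use a second condition.
\begin{description}
\item[(H2)] On each $K\in\Th$, at least one of the following holds:
\[
\text{(a)}\quad\tau_1=\tau_2+\bb\cdot\bn\ \text{ on }\partial K,\qquad\qquad
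\text{(b)}\quad\min\{|t_1|,|t_2|\}\ge Lh_K .
\]
\end{description}
Here $t_i$ is the mean \eqref{mean}. Define piecewise constant functions by
\[
\rho_i|_K=|t_i|+h_K,\qquad m_i|_K=\|\tau_i\|_{L^\infty(\partial K)}+h_K ,
\]
so that $\hh\le\rho_i\le m_i\lesssim1$.

Let $r,s\in[2,\infty]$ satisfy $1/r+1/s=1/2$. Let $\mathcal U_r$ be the set of pairs $(y,z)$ with $z=0$ on $\Gamma$ and $\|y\|_{k+2,r}+\|z\|_{k+2,r}\le1$. Each such pair solves \eqref{opt} for suitable data $f,g,y_d$. When \eqref{HDG} is uniquely solvable, we define the worst-case total error and flux error by
\begin{align*}
\mathbb E_r&=\sup_{\mathcal U_r}\big(\|y-y_h\|+\|z-z_h\|+\|u-u_h\|+\|\bm q-\bm q_h\|+\|\bm p-\bm p_h\|\big),\\
\mathbb F_r&=\sup_{\mathcal U_r}\big(\|\bm q-\bm q_h\|+\|\bm p-\bm p_h\|\big).
\end{align*}

\begin{theorem}\label{main}
Let $k\ge0$. There are $h_0,L>0$ such that the following statements hold under \textbf{(H1)} for $h\le h_0$.
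\begin{enumerate}
\item[(i)] If \eqref{HDG} is uniquely solvable, then $\mathbb E_r\gtrsim\sum_{i=1}^2\|\hh^{k+1}/\rho_i\|_{0,s}$.
\item[(ii)] If \textbf{(H2)} holds, then \eqref{HDG} is uniquely solvable and
\[
\mathbb E_r\approx\sum_{i=1}^2\Big\|\frac{\hh^{k+1}}{\rho_i}\Big\|_{0,s}.
\]
\item[(iii)] If \textbf{(H2)} holds and $k\ge1$, then
\[
\mathbb F_r\approx\sum_{i=1}^2\Big\|\frac{\hh^{k+1}m_i}{\rho_i}\Big\|_{0,s}.
\]
\item[(iv)] If \eqref{HDG} is uniquely solvable, then at least one of the exact solutions $(y,z)=(x_1^{k+1},0)$ and $(y,z)=(x_1^{k+2},0)$ gives
\[
\|y-y_h\|+\|u-u_h\|\gtrsim\|\hh^{k+1}/\rho_1\|.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{iff}
Consider a shape-regular family of meshes with $h\to0$, and stabilization functions satisfying \textbf{(H1)} with a fixed $\Lambda$. If
\begin{equation}\label{cond}
\liminf_{h\to0}\ \min_{K\in\Th}\ \min\{|t_1|,|t_2|\}>0,
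\end{equation}
then for all small $h$ the equations \eqref{HDG} are uniquely solvable and \eqref{optimal} holds for all $H^{k+2}$ solutions, with $C$ independent of $h$ and of the solution. If the family is quasi-uniform, the converse is also true.
\end{corollary}
\begin{proof}
Take $r=2$ and $s=\infty$. Under \eqref{cond}, alternative (b) holds on all elements for small $h$, and (ii) gives \eqref{optimal}. Conversely, on quasi-uniform meshes, \eqref{optimal} and (i) bound $|t_i|+h_K$ from below by a positive constant.
\end{proof}

Condition \textbf{(H2)} cannot be omitted from part (ii), even on one element.

\begin{proposition}\label{singular}
Let $\bb=\bm0$, let $h$ be sufficiently small, and let $K_0\in\Th$. Take $\tau_1=\tau_2=1$ everywhere, except that $\tau_2=\lambda$ on $\partial K_0$. Then \eqref{HDG} is singular for some $\lambda\in(-Lh_{K_0},0]$.
\end{proposition}

\subsection{Preliminary material}

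The first lemma restates two identities from \cite{HSSZZ}.

\begin{lemma}\label{identities}
For $v,w\in X_h$,
\begin{align}
a_i(v,v)&=\|\G v\|^2+\langle(\tau_i-\tfrac12\bb_i\cdot\bn)[v],[v]\rangle_{\dT},\label{energy}\\
a_1(v,w)-a_2(w,v)&=\langle(\tau_1-\tau_2-\bb\cdot\bn)[v],[w]\rangle_{\dT}.\label{adjoint}
\end{align}
\end{lemma}
\begin{proof}
Since $\nabla\cdot\bb=0$, we have $(\bb v,\nabla w)+(\bb w,\nabla v)=\langle\bb\cdot\bn\,v,w\rangle_{\dT}$. Moreover,
\[
-vw+\widehat v[w]+\widehat w[v]=-[v][w]-\widehat v\widehat w .
\]
Finally, $\langle\bb\cdot\bn\,\widehat v,\widehat w\rangle_{\dT}=0$, because the traces are single valued and vanish on $\Gamma$. These three facts give \eqref{adjoint}, and with $w=v$ they give \eqref{energy}.
\end{proof}

In our setting the right side of \eqref{energy} has no sign. We isolate the modes responsible for this. As in \cite{CGS}, let $Q(K)$ be the orthogonal complement of $\mathcal P^{k-1}(K)$ in $\mathcal P^k(K)$. We regard $\phi\in Q(K)$ as the element of $X_h$ that is supported in $K$ and has $\widehat\phi=0$. Then $\G\phi=\bm0$ by \eqref{defG}. Let $Q_h$ be the sum of the spaces $Q(K)$.

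The next identity explains why only the means of the $\tau_i$ matter. Its constant is the sharp constant in the inverse trace inequality for $Q(K)$ found by Dong and Wadhawan \cite{DW}, following Warburton and Hesthaven \cite{WH}. We need the equality, and we include a short proof.

\begin{lemma}\label{trace}
For every face $e$ of $K$ and all $\phi,\psi\in Q(K)$,
\begin{equation}\label{traceid}
\langle\phi,\psi\rangle_e=\frac{(2k+d)|e|}{d|K|}(\phi,\psi)_K .
\end{equation}
Consequently, if $\|\theta\|_{W^{1,\infty}(e)}\lesssim1$ on each face of $K$, then
\begin{equation}\label{tracemean}
\Big|\langle\theta\phi,\psi\rangle_{\partial K}-\frac{2k+d}{d|K|}\Big(\int_{\partial K}\theta\Big)(\phi,\psi)_K\Big|\lesssim\|\phi\|_K\|\psi\|_K .
\end{equation}
\end{lemma}
\begin{proof}
Let $\bm a$ be the vertex opposite $e$. Then $(\bm x-\bm a)\cdot\bn$ equals $d|K|/|e|$ on $e$ and vanishes on the other faces. By Euler's identity, $(\bm x-\bm a)\cdot\nabla\phi-k\phi\in\mathcal P^{k-1}(K)$, and likewise for $\psi$. Hence
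\[
\frac{d|K|}{|e|}\langle\phi,\psi\rangle_e=\int_K\nabla\cdot\big((\bm x-\bm a)\phi\psi\big)=(d+2k)(\phi,\psi)_K .
\]
For \eqref{tracemean}, replace $\theta$ on each face by its mean over that face. This changes $\theta$ by $O(h_K)$, and $\|\phi\|_{\partial K}\|\psi\|_{\partial K}\lesssim h_K^{-1}\|\phi\|_K\|\psi\|_K$.
\end{proof}

Accordingly, we set
\[
\sigma_i|_K=\frac{(2k+d)|\partial K|}{d|K|}\,t_i,\qquad\text{so that}\qquad |\sigma_i|\approx\frac{|t_i|}{h_K},\qquad|\sigma_i|+1\approx\frac{\rho_i}{h_K}.
\]

We split each $v\in X_h$ as $v=v^\flat+v^\sharp$ with $v^\sharp\in Q_h$. The part $v^\flat$ has the trace $\widehat v$. Inside $K$, it is the $L^2$ projection of $v$ onto $\mathcal P^{k-1}(K)$ if $k\ge1$, and it is the mean of $\widehat v$ over $\partial K$ if $k=0$. Note that $\G v^\flat=\G v$. For $k\ge1$ the splitting is orthogonal in $L^2(K)$, and $v^\flat$ lies in the scalar and trace spaces of the hybridized Brezzi--Douglas--Marini (BDM) method.

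\begin{lemma}\label{flat}
For $v\in X_h$ and $K\in\Th$,
\[
\|\nabla v^\flat\|_K+h_K^{-1/2}\|[v^\flat]\|_{\partial K}\lesssim\|\G v\|_K,\qquad\|v^\flat\|\lesssim\|\G v\|.
\]
\end{lemma}
\begin{proof}
Let $k\ge1$. The BDM degrees of freedom for $[\mathcal P^k(K)]^d$ are the normal traces and the moments against a space containing $[\mathcal P^{k-2}(K)]^d$; see \cite{AFW}. Choose $\bm r$ with $\bm r\cdot\bn=-h_K^{-1}[v^\flat]$ and with the same interior moments as $\nabla v^\flat$. Then \eqref{defG} and scaling give
\[
(\G v,\bm r)_K=\|\nabla v^\flat\|_K^2+h_K^{-1}\|[v^\flat]\|_{\partial K}^2\gtrsim\|\bm r\|_K^2,
\]
and the first estimate follows.

Let $k=0$, and let $\bm x_e$ and $\bm x_{\partial K}$ be the barycenters of $e$ and $\partial K$. The affine function that takes the value $\widehat v|_e$ at each $\bm x_e$ has gradient $\G v$, and it takes the value $v^\flat$ at $\bm x_{\partial K}$. Thus
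\begin{equation}\label{k0jump}
[v^\flat]|_e=\G v\cdot(\bm x_{\partial K}-\bm x_e),
\end{equation}
which again gives the first estimate.

The jump of $v^\flat$ across an interior face is the difference of the two values of $[v^\flat]$, and $v^\flat=[v^\flat]$ on $\Gamma$. So the usual broken $H^1$ norm of $v^\flat$, with its jump terms, is $\lesssim\|\G v\|$. That norm controls the $L^2$ norm, by the discrete Poincar\'e inequality \cite[Chapter 5]{DPE}.
\end{proof}

It follows that $\tn v=(\|v\|^2+\|\G v\|^2)^{1/2}$ is a norm on $X_h$, and that
\begin{equation}\label{normbounds}
\|v^\sharp\|\lesssim\tn v,\qquad\tn{v^\flat}\lesssim\|\G v\|.
\end{equation}

\begin{lemma}\label{blocks}
For $\phi,\psi\in Q(K)$ and $w\in X_h$,
\begin{subequations}
\begin{align}
|a_i^K(\phi,\psi)-\sigma_i(\phi,\psi)_K|&\lesssim\|\phi\|_K\|\psi\|_K,\label{ss}\\
|a_i^K(\phi,w^\flat)|&\lesssim m_i\|\phi\|_K\|\G w\|_K,\label{sf}\\
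|a_i^K(w^\flat,\phi)|&\lesssim\|\phi\|_K\|\G w\|_K.\label{fs}
\end{align}
\end{subequations}
Hence, for $v\in X_h^2$ and $\eta_K(v)=\|v\|_K+\|v^\sharp\|_K+\|\G v\|_K$,
\begin{equation}\label{top}
|\A_i^K(v,\phi)-\sigma_i(v_i^\sharp,\phi)_K|\lesssim\eta_K(v)\|\phi\|_K,\qquad\sum_K\eta_K(v)^2\lesssim\tn v^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\overline\bb_i$ be the mean of $\bb_i$ on $K$. Since $\overline\bb_i\cdot\nabla w\in\mathcal P^{k-1}(K)$,
\begin{equation}\label{aphi}
a_i^K(\phi,w)=-((\bb_i-\overline\bb_i)\phi,\nabla w)_K+\langle\tau_i\phi,[w]\rangle_{\partial K},\qquad|\bb_i-\overline\bb_i|\lesssim h_K .
\end{equation}
Now \eqref{ss} follows from an inverse inequality and \eqref{tracemean}. Estimate \eqref{sf} follows from \eqref{aphi}, Lemma \ref{flat}, and $\|\phi\|_{\partial K}\lesssim h_K^{-1/2}\|\phi\|_K$. Estimate \eqref{fs} follows in the same way from \eqref{strong}. Finally, \eqref{ss}, \eqref{fs}, and \eqref{normbounds} give \eqref{top}.
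\end{proof}

Define $M_K:Q(K)^2\to Q(K)^2$ by $((M_Kc)_i,\phi)_K=\A_i^K(c,\phi)$ for all $\phi\in Q(K)$.

\begin{lemma}\label{local}
If $L$ is large enough and \textbf{(H2)} holds, then for all $c\in Q(K)^2$,
\[
\rho_1\|c_1\|_K+\rho_2\|c_2\|_K\approx h_K\|M_Kc\|_K .
\]
In particular, $M_K$ is invertible and $\|c\|_K\lesssim\|M_Kc\|_K$.
\end{lemma}
\begin{proof}
By \eqref{ss}, $\|(M_Kc)_i-\sigma_ic_i\|_K\lesssim\|c\|_K$. Since $|\sigma_i|+1\approx\rho_i/h_K$, it suffices to prove that $\|c\|_K\lesssim\|M_Kc\|_K$. In case (b) we have $|\sigma_i|\gtrsim L$, and this bound follows for large $L$. In case (a), \eqref{adjoint} gives
\[
((M_Kc)_2,c_1)_K-((M_Kc)_1,c_2)_K=\omega\|c\|_K^2 .\qedhere
\]
\end{proof}

The next estimate takes the place of coercivity. It needs only \textbf{(H1)}.

\begin{lemma}\label{garding}
If $h$ is small enough, then for $v\in X_h$ and $i=1,2$,
\[
\|\G v\|\lesssim\|v\|+\sup_{w\in X_h,\ \|\G w\|=1}a_i(v,w^\flat).
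\]
\end{lemma}
\begin{proof}
Let $k\ge1$, so that $\|v^\sharp\|\le\|v\|$. By \eqref{energy}, Lemma \ref{flat}, and \eqref{sf},
\[
a_i(v,v^\flat)=a_i(v^\flat,v^\flat)+a_i(v^\sharp,v^\flat)\ge(1-Ch)\|\G v\|^2-C\|v\|\,\|\G v\| ,
\]
which gives the result. The case $k=0$ needs a different argument, given in the Appendix.
\end{proof}

\begin{proposition}\label{stability}
If $L$ is large enough, $h$ is small enough, and \textbf{(H2)} holds, then for all $v\in X_h^2$,
\[
\tn v\lesssim D:=\sup_{w\in X_h^2,\ \tn w=1}\big(\A_1(v,w_1)+\A_2(v,w_2)\big).
\]
In particular, \eqref{HDG} has a unique solution.
\end{proposition}
\begin{proof}
Let $N=\tn v+D$ and $L\ge1$. The constants in this proof do not depend on $L$.

First take $w=(\sigma_1v_1^\sharp,\sigma_2v_2^\sharp)$, for which $\tn w=\|w\|$. By \eqref{top}, $\|w\|^2\lesssim N\|w\|$. Let $\Omega_b$ be the union of the elements on which (a) fails. Since $|\sigma_i|\gtrsim L$ there,
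\begin{equation}\label{sharpbound}
\|\sigma_1v_1^\sharp\|+\|\sigma_2v_2^\sharp\|\lesssim N,\qquad\|v^\sharp\|_{\Omega_b}\lesssim N/L .
\end{equation}

Next take $w=(-v_2,v_1)$, the test function used in \cite{HSSZZ}, and put $\theta=\tau_1-\tau_2-\bb\cdot\bn$. By \eqref{adjoint},
\[
\omega\|v\|^2\le D\tn v+\langle\theta[v_1],[v_2]\rangle_{\dT}.
\]
Only the elements in $\Omega_b$ contribute to the last term. The mean of $\theta$ on $\partial K$ is $t_1-t_2$, because $\nabla\cdot\bb=0$. Writing $[v_i]=v_i^\sharp+[v_i^\flat]$ and using \eqref{tracemean} and Lemma \ref{flat}, we get
\[
|\langle\theta[v_1],[v_2]\rangle_{\partial K}|\lesssim(|\sigma_1|+|\sigma_2|+1)\|v_1^\sharp\|_K\|v_2^\sharp\|_K+\|v^\sharp\|_K\|\G v\|_K+h_K\|\G v\|_K^2 .
\]
Summing over $\Omega_b$ and using \eqref{sharpbound} gives
\[
\|v\|^2\lesssim D\tn v+(L^{-1}+h)N^2 .
\]

Finally, \eqref{normbounds} gives $a_i(v_i,w^\flat)\lesssim(D+\|v\|)\|\G w\|$ for all $w\in X_h$. So $\|\G v\|\lesssim\|v\|+D$ by Lemma \ref{garding}. Altogether, $N^2\lesssim DN+(L^{-1}+h)N^2$, and the last term can be absorbed.
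\end{proof}

Static condensation remains possible under these assumptions. Indeed, if $v$ is supported in one element and $\widehat v=0$, then the same is true of all test functions used above. (For $k=0$ such a $v$ has $\G v=\bm0$, so Lemma \ref{garding} is not needed.) The same proof therefore shows that the local problems are uniquely solvable.

\subsection{Proof of Main Result}

We proceed in six steps, always with $h$ sufficiently small. Put $|Y|_{*,K}^2=|Y|_{k+1,K}^2+|Y|_{k+2,K}^2$. If $(y,z)\in\mathcal U_r$ and $\mu\ge0$ is piecewise constant, H\"older's inequality gives
\begin{equation}\label{holder}
\sum_K\mu_K^2|Y|_{*,K}^2\lesssim\|\mu\|_{0,s}^2 .
\end{equation}

\subsubsection{Step 1: The error equation.}

The projections used in \cite{CGS,CC,HSSZZ} need not exist here, so we start from $L^2$ projections. For $U\in H^{k+2}(\Omega)$, let $IU=(PU,\widehat U)$. Here $\widehat U$ is the $L^2$ projection of $U$ onto $\mathcal P^k(e)$ on interior faces, and $\widehat U=U$ on $\Gamma$. By \eqref{defG}, $\G IU=P\nabla U$. With $\delta=U-PU$ and $\widehat\delta=U-\widehat U$, define
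\[
\ell_i^K(U;w)=(\bb_i\delta,\nabla w)_K+\langle(\nabla U-P\nabla U)\cdot\bn-\bb_i\cdot\bn\,\widehat\delta+\tau_i(\widehat\delta-\delta),[w]\rangle_{\partial K}.
\]
Define $R_i^KU\in Q(K)$ by $(R_i^KU,\phi)_K=\ell_i^K(U;\phi)$ for all $\phi\in Q(K)$. It depends only on $U|_K$, and it vanishes if $U|_K\in\mathcal P^k(K)$. We write $R^KY=(R_1^KY_1,R_2^KY_2)$.

\begin{lemma}\label{consistency}
The error $\eps=IY-Y_h$ belongs to $X_h^2$ and satisfies
\begin{equation}\label{erroreq}
\A_i(\eps,w)=\sum_K\ell_i^K(Y_i;w)\qquad\text{for all }w\in X_h .
\end{equation}
Moreover, for $w\in X_h$ and $\phi\in Q(K)$,
\begin{subequations}
\begin{align}
|\ell_i^K(U;w^\flat)|&\lesssim h_K^{k+1}|U|_{*,K}\|\G w\|_K,\label{lflat}\\
\|R_i^KU\|_K&\lesssim h_K^k|U|_{*,K},\label{Rbound}\\
|(R_i^KU-\Delta U,\phi)_K|&\lesssim h_K^k|U|_{k+1,K}\|\phi\|_K .\label{Rlap}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
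The traces of $IY$ and $Y_h$ agree on $\Gamma$, so $\eps\in X_h^2$. The field $\nabla U-\bb_iU$ has continuous normal components, and $\widehat w=0$ on $\Gamma$. Hence
\[
(-\Delta U+\bb_i\cdot\nabla U,w)=(\nabla U-\bb_iU,\nabla w)-\langle(\nabla U-\bb_iU)\cdot\bn,[w]\rangle_{\dT}.
\]
Also, $(\G IU,\G w)=(\nabla U,\nabla w)-\langle P\nabla U\cdot\bn,[w]\rangle_{\dT}$. Subtracting, we find
\[
a_i(IU,w)=(-\Delta U+\bb_i\cdot\nabla U,w)+\sum_K\ell_i^K(U;w).
\]
Together with \eqref{opt}, \eqref{primal}, and $(PU,w)=(U,w)$, this gives \eqref{erroreq}.

The standard approximation estimates are
\begin{align*}
\|\delta\|_K+h_K^{1/2}\big(\|\delta\|_{\partial K}+\|\widehat\delta\|_{\partial K}\big)&\lesssim h_K^{k+1}|U|_{k+1,K},\\
\|\nabla U-P\nabla U\|_K+h_K^{1/2}\|\nabla U-P\nabla U\|_{\partial K}&\lesssim h_K^{k+1}|U|_{k+2,K}.
\end{align*}
They give \eqref{lflat} by Lemma \ref{flat}, and \eqref{Rbound} by inverse inequalities. They also give \eqref{Rlap}, because
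\[
\langle(\nabla U-P\nabla U)\cdot\bn,\phi\rangle_{\partial K}=(\Delta U-\nabla\cdot P\nabla U,\phi)_K+(\nabla U-P\nabla U,\nabla\phi)_K=(\Delta U,\phi)_K.\qedhere
\]
\end{proof}

Inside the elements, $\eps=P(Y-Y_h)$ and $\G\eps=P(\nabla Y-\G Y_h)$. Therefore
\begin{equation}\label{epsE}
\tn\eps\lesssim\mathbb E_r,\qquad\|\G\eps\|\lesssim\mathbb F_r\qquad\text{for }(y,z)\in\mathcal U_r .
\end{equation}

\subsubsection{Step 2: The upper bounds in (ii) and (iii).}

Assume \textbf{(H2)}, and let $(y,z)\in\mathcal U_r$. The residual $R^KY$ is only of order $k$. We remove it with a local correction that couples the state and the adjoint state. Define $c\in Q_h^2$ by $M_Kc=R^KY$ on each $K$. By Lemma \ref{local} and \eqref{Rbound},
\[
\|c_i\|_K\lesssim h_K^{k+1}\rho_i^{-1}|Y|_{*,K}.
\]
So \eqref{holder} gives
\begin{equation}\label{cbound}
\|c_i\|\lesssim\|\hh^{k+1}/\rho_i\|_{0,s},\qquad\|m_ic_i\|\lesssim\|\hh^{k+1}m_i/\rho_i\|_{0,s}.
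\end{equation}
By \eqref{erroreq} and the definition of $c$, the function $v=\eps-c$ satisfies
\[
\A_i(v,w)=\sum_K\ell_i^K(Y_i;w^\flat)-a_i(c_i,w^\flat)-(-1)^i\omega(c_{3-i},w^\flat).
\]
The last term vanishes if $k\ge1$, and it is $O(\|c\|\,\|\G w\|)$ if $k=0$. Proposition \ref{stability}, \eqref{lflat}, and \eqref{sf} now give
\begin{equation}\label{vbound}
\tn v\lesssim\|\hh^{k+1}\|_{0,s}+
\begin{cases}\|m_1c_1\|+\|m_2c_2\|,&k\ge1,\\ \|c\|,&k=0.\end{cases}
\end{equation}
Since $\G c=\bm0$, we have
\[
Y-Y_h=(Y-PY)+c+v,\qquad\nabla Y-\G Y_h=(\nabla Y-P\nabla Y)+\G v .
\]
Both upper bounds follow from \eqref{cbound}, \eqref{vbound}, the inequalities $\rho_i\le m_i\lesssim1$, and the identity $u-u_h=\gamma^{-1}(z-z_h)$.

\subsubsection{Step 3: Exact solutions with prescribed residuals.}

Let $\mathcal N_K$ be the union of $K$ and the elements that share a face with it.

\begin{lemma}\label{bump}
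For each $K$, $i$, and $\psi\in Q(K)$, there is $\Phi\in C_c^\infty(\Omega)$, supported in $\mathcal N_K$, such that
\[
R_i^K\Phi=\psi,\qquad\|\Phi\|_{k+2,\infty}\lesssim h_K^{-k}|K|^{-1/2}\|\psi\|_K .
\]
\end{lemma}
\begin{proof}
Since $h$ is small, $K$ has an interior face $e$. By shape regularity, the ball of radius $\kappa h_K$ about its barycenter $\bm x_e$ lies in the two elements that share $e$, and meets no other face. Here $\kappa>0$ is fixed. Let $0\le\chi\le1$ be a scaled smooth cutoff function that is supported in this ball and equals one on the concentric ball of half the radius. For $\phi\in Q(K)$ and $\vartheta>0$, set
\[
\Phi_\phi(\bm x)=\vartheta h_K^2\,\chi(\bm x)\,\phi(\bm x)\,\sin\frac{(\bm x-\bm x_e)\cdot\bn_e}{\vartheta h_K},
\]
where $\phi$ is extended as a polynomial and $\bn_e$ is the outward normal of $K$ on $e$.

The function $\Phi_\phi$ vanishes on $\partial K$. Its normal derivative is $h_K\chi\phi$ on $e$ and zero on the other faces. Green's formula, norm equivalence for polynomials on $e$, and \eqref{traceid} give
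\[
(\Delta\Phi_\phi,\phi)_K=h_K\langle\chi\phi,\phi\rangle_e+(\Phi_\phi,\Delta\phi)_K\ge(c_0-C\vartheta)\|\phi\|_K^2,
\]
with $c_0,C>0$ independent of $\vartheta$. Fix $\vartheta=c_0/(2C)$. Then $\|\Phi_\phi\|_{j,\infty}\lesssim h_K^{2-j}|K|^{-1/2}\|\phi\|_K$ for $j\le k+2$. By \eqref{Rlap},
\[
(R_i^K\Phi_\phi,\phi)_K\ge(c_0/2-C'h_K)\|\phi\|_K^2 .
\]
For small $h$, the linear map $\phi\mapsto R_i^K\Phi_\phi$ is therefore invertible on $Q(K)$, with a uniformly bounded inverse. Take $\Phi=\Phi_\phi$, where $\phi$ is the preimage of $\psi$.
\end{proof}

\begin{lemma}\label{assemble}
Let $\mu\ge0$ be piecewise constant. For each $K$, let $\Phi^K\in[C_c^\infty(\Omega)]^2$ be supported in $\mathcal N_K$, with $\|\Phi^K\|_{k+2,\infty}\lesssim1$. Then there are $\mathcal S\subset\Th$, numbers $\alpha_K\ge0$, and $(y,z)\in\mathcal U_r$ such that $Y=\alpha_K\Phi^K$ on each $K\in\mathcal S$, and
\[
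\|\mu\|_{0,s}^2\lesssim\sum_{K\in\mathcal S}\alpha_K^2\mu_K^2|K| .
\]
\end{lemma}
\begin{proof}
By the equality case of H\"older's inequality, there is a piecewise constant $\alpha\ge0$ with $\|\alpha\|_{0,r}=1$ and $\|\alpha\mu\|=\|\mu\|_{0,s}$. Each patch $\mathcal N_K$ shares elements with a bounded number of other patches. So $\Th$ splits into a bounded number of classes within which the patches have disjoint interiors. Let $\mathcal S$ be the class that contributes most to $\|\alpha\mu\|^2$, and put $Y=\sum_{K\in\mathcal S}\alpha_K\Phi^K$. Since $|\mathcal N_K|\lesssim|K|$, we have $\|Y\|_{k+2,r}\lesssim1$. Multiplying $\alpha$ by a fixed small constant gives $(y,z)\in\mathcal U_r$.
\end{proof}

\subsubsection{Step 4: The lower bounds in (i), (ii), and (iv).}

This step does not use \textbf{(H2)}. Testing \eqref{erroreq} with $Q(K)$ and using \eqref{top} gives $\|R_i^KY_i\|_K\lesssim(|\sigma_i|+1)\eta_K(\eps)$. Equivalently,
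\begin{equation}\label{efficiency}
h_K\rho_i^{-1}\|R_i^KY_i\|_K\lesssim\eta_K(\eps).
\end{equation}
Fix $i$. By Lemma \ref{bump}, we can choose functions $\Phi^K$ as in Lemma \ref{assemble} with $\|R_i^K\Phi_i^K\|_K=h_K^k|K|^{1/2}$. Apply that lemma with $\mu=\hh^{k+1}/\rho_i$. For $K\in\mathcal S$, the left side of \eqref{efficiency} equals $\alpha_K\mu_K|K|^{1/2}$. Summing the squares and using \eqref{top} and \eqref{epsE} gives $\|\mu\|_{0,s}\lesssim\mathbb E_r$. This proves (i) and completes the proof of (ii).

For (iv), let $\eps'$ and $\eps''$ be the errors for $Y=(x_1^{k+1},0)$ and $Y=(x_1^{k+2},0)$. Given $K$, let $a$ be the first coordinate of a point of $K$, and let $U=(x_1-a)^{k+2}$. Scaling on the inscribed ball of $K$ shows that the projection of $\Delta U$ onto $Q(K)$ has norm $\gtrsim h_K^k|K|^{1/2}$. Also, $|U|_{k+1,K}\lesssim h_K|K|^{1/2}$. So \eqref{Rlap} gives $\|R_1^KU\|_K\gtrsim h_K^k|K|^{1/2}$. On the other hand,
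\[
R_1^KU=R_1^K(x_1^{k+2})-(k+2)a\,R_1^K(x_1^{k+1}).
\]
Applying \eqref{efficiency} to both solutions and summing over $K$, we obtain
\[
\|\hh^{k+1}/\rho_1\|\lesssim\tn{\eps'}+\tn{\eps''}\lesssim\|\eps'\|+\|\eps''\|+\|\hh^{k+1}\| .
\]
The second inequality uses Lemma \ref{garding}, \eqref{erroreq}, and \eqref{lflat}. Finally, scaling gives $\|\hh^{k+1}\|\lesssim\|x_1^{k+1}-Px_1^{k+1}\|$, and the right side is at most $\|y-y_h\|$ for the first solution. This proves (iv).

\subsubsection{Step 5: The lower bound for the fluxes.}

Assume \textbf{(H2)} and $k\ge1$. We first show that
\begin{equation}\label{bestflux}
\|\hh^{k+1}\|_{0,s}\lesssim\mathbb F_r .
\end{equation}
Let $\chi_K$ be a fixed nonzero smooth bump function, rescaled to the inscribed ball of $K$, and let $\Phi^K=(h_K^{k+2}\chi_K,0)$. Since $\nabla\chi_K$ is not a polynomial on that ball, scaling gives $\|\nabla\Phi^K-P\nabla\Phi^K\|_K\gtrsim h_K^{k+1}|K|^{1/2}$. Lemma \ref{assemble} with $\mu=\hh^{k+1}$ then gives \eqref{bestflux}.

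Now fix $i$ and $K$. The map $\bm b\mapsto\bm b\cdot\bn$ is injective from $\mathbb R^d$ into the facewise constant functions on $\partial K$ with mean zero. Both spaces have dimension $d$. So there are $b\ge0$ and a unit vector $\bm\nu$ such that
\begin{equation}\label{tausplit}
\tau_i=t_i+b\,\bm\nu\cdot\bn+O(h_K)\ \text{ on }\partial K,\qquad\text{and hence}\qquad m_i\lesssim b+\rho_i .
\end{equation}
Let $\pi$ be the projection of $(\bm\nu\cdot\bm x)^k$ onto $Q(K)$. It does not depend on the choice of origin, so $\|\pi\|_K\le h_K^k|K|^{1/2}$. Since $(\bm\nu\cdot\nabla)^k\pi=k!$, an inverse inequality gives $\|\bm\nu\cdot\nabla\pi\|_K\gtrsim h_K^{k-1}|K|^{1/2}$. Hence a suitable multiple $\phi$ of $\pi$ satisfies
\begin{equation}\label{phi}
\|\phi\|_K=h_K^{k+1}\rho_i^{-1}|K|^{1/2},\qquad\|\bm\nu\cdot\nabla\phi\|_K\gtrsim h_K^{-1}\|\phi\|_K .
\end{equation}

Let $c^K\in Q(K)^2$ have $i$th component $\phi$ and other component zero. By Lemma \ref{local}, $\|M_Kc^K\|_K\approx h_K^k|K|^{1/2}$. Lemma \ref{bump} provides $\Phi^K$ with $R^K\Phi^K=M_Kc^K$ and $\|\Phi^K\|_{k+2,\infty}\lesssim1$. Apply Lemma \ref{assemble} with $\mu=\hh^{k+1}m_i/\rho_i$, and let $K\in\mathcal S$.

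We have $R^KY=\alpha_KM_Kc^K$, and $\eps^\flat$ is orthogonal to $Q(K)$. So \eqref{erroreq} and \eqref{fs} give $\|M_K(\eps^\sharp-\alpha_Kc^K)\|_K\lesssim\|\G\eps\|_K$. Lemma \ref{local} and \eqref{Rbound} then yield
\begin{equation}\label{close}
\|\eps_i^\sharp-\alpha_K\phi\|_K\lesssim\|\G\eps\|_K,\qquad\alpha_K\rho_i\|\phi\|_K\lesssim h_K^{k+1}|Y|_{*,K}.
\end{equation}

Next, test \eqref{erroreq} with the function $w$ that equals $\bm\nu\cdot\nabla\phi$ on $K$, vanishes elsewhere, and has $\widehat w=0$. Then $w=w^\flat$ and $\|\G w\|_K\lesssim h_K^{-1}\|w\|_K$. We obtain
\[
\alpha_Ka_i^K(\phi,w)=\ell_i^K(Y_i;w)-a_i^K(\eps_i^\sharp-\alpha_K\phi,w)-a_i^K(\eps_i^\flat,w)-(-1)^i\omega(\eps_{3-i}^\flat,w)_K .
\]
We bound the first term by \eqref{lflat}, the second by \eqref{sf} and \eqref{close}, and the third by \eqref{strong} and Lemma \ref{flat}. This gives
\[
\alpha_K|a_i^K(\phi,w)|\lesssim h_K^{-1}\|w\|_K\,\xi_K,\qquad\xi_K:=h_K^{k+1}|Y|_{*,K}+\|\G\eps\|_K+\|\eps^\flat\|_K .
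\]
On the other hand,
\[
\langle\bm\nu\cdot\bn\,\phi,w\rangle_{\partial K}=(\bm\nu\cdot\nabla\phi,w)_K+(\phi,\bm\nu\cdot\nabla w)_K=\|w\|_K^2 .
\]
So \eqref{aphi} and \eqref{tausplit} imply
\[
\big|a_i^K(\phi,w)-b\|w\|_K^2\big|\lesssim h_K^{-1}\rho_i\|\phi\|_K\|w\|_K .
\]
Combining these bounds with \eqref{phi} and \eqref{close} gives $\alpha_Kb\|\phi\|_K\lesssim\xi_K$. Therefore
\[
\alpha_K\mu_K|K|^{1/2}=\alpha_Km_i\|\phi\|_K\lesssim\alpha_K(b+\rho_i)\|\phi\|_K\lesssim\xi_K .
\]
Sum the squares over $\mathcal S$, and use \eqref{holder}, Lemma \ref{flat}, \eqref{epsE}, and \eqref{bestflux}. We find
\[
\|\mu\|_{0,s}\lesssim\|\hh^{k+1}\|_{0,s}+\|\G\eps\|\lesssim\mathbb F_r .
\]
This completes the proof of Theorem \ref{main}.

\subsubsection{Step 6: Proof of Proposition \ref{singular}.}

Since $\bb=\bm0$, the form
\[
H_\lambda(v,w)=\A_1(v,w_1)-\A_2(v,w_2)=a_1(v_1,w_1)-a_2(v_2,w_2)-\omega(v_2,w_1)-\omega(v_1,w_2)
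\]
is symmetric on $X_h^2$. It is singular exactly when \eqref{HDG} is. For $w\in X_h$, \eqref{traceid} and Lemma \ref{flat} give
\[
\|w^\sharp\|_K^2\lesssim h_K\|w^\sharp\|_{\partial K}^2\lesssim h_K\|[w]\|_{\partial K}^2+h_K^2\|\G w\|_K^2 .
\]
Thus $\tn w^2\lesssim a_1(w,w)$, and $a_2$ is positive definite when $\lambda>0$. For such $\lambda$, the form $H_\lambda$ is positive definite on $X_h\times\{0\}$ and negative definite on $\{0\}\times X_h$. So it is nonsingular and has exactly $\dim X_h$ positive eigenvalues.

For $\lambda=-1$ and $v\in X_h\times Q(K_0)$, identity \eqref{traceid} gives
\[
H_{-1}(v,v)=a_1(v_1,v_1)+|\sigma_2|\,\|v_2\|^2-2\omega(v_1,v_2),\qquad|\sigma_2|\gtrsim h^{-1}.
\]
For small $h$ this is positive definite, so $H_{-1}$ has more than $\dim X_h$ positive eigenvalues. By continuity, $H_\lambda$ is singular for some $\lambda\in[-1,0]$. For this $\lambda$, condition \textbf{(H2)} must fail, by Proposition \ref{stability}. It can fail only on $K_0$, and $t_1=1\ge Lh$ for small $h$. Hence $|\lambda|<Lh_{K_0}$. \qed

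\section{Examples}\label{sec:examples}

We apply Theorem \ref{main} with $r=\infty$ and $s=2$ on sufficiently fine quasi-uniform meshes. The rates below are consequences of the theorem, not results of computations. In each example $\rho_1\approx\rho_2$. So by part (iv), the rate of $\mathbb E_\infty$ is attained on every mesh by the state and control errors for one of two fixed polynomial solutions. All statements about $\mathbb F_\infty$ are for $k\ge1$.

\begin{example}[Constant stabilization]
Let $\tau_1$ and $\tau_2$ be any fixed nonzero constants. Then $\mathbb E_\infty\approx h^{k+1}$ for every $\bb$, with constants that depend on $\tau_1$ and $\tau_2$. This includes the simplest choice $\tau_1=\tau_2=1$, which violates \eqref{old} unless $\bb=\bm0$. It also includes $\tau_1=\tau_2=-1$ and $\tau_1=-\tau_2=1$.
\end{example}

\begin{example}[Cancellation]
Take a mesh of isosceles right triangles. Let $\tau_1=1$ on the legs and $\tau_1=-\lambda$ on the hypotenuses, with $\lambda\in\mathbb R$ fixed, and let $\tau_2=\tau_1-\bb\cdot\bn$. Then
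\[
t_1=t_2=\frac{2-\sqrt2\,\lambda}{2+\sqrt2}.
\]
The order is $k+1$ for every $\lambda\ne\sqrt2$. For $\lambda=\sqrt2$ the method is well posed, but $\mathbb E_\infty\approx h^k$ and $\mathbb F_\infty\approx h^k$, although $|\tau_1|\ge1$ everywhere. In particular, it does not converge for $k=0$.

The central choice $\tau_1=-\tau_2=\frac12\bb\cdot\bn$ has zero means on any mesh, so it also gives $\mathbb E_\infty\approx h^k$. For $\bb=\bm0$ this choice is $\tau_1=\tau_2=0$, and the discrete state operator has all of $Q_h$ in its kernel. The optimality system is nevertheless well posed, and $\mathbb F_\infty\approx h^{k+1}$.
\end{example}

\begin{example}[Pure upwinding]\label{upwind}
Let $\tau_1=\max\{\bb\cdot\bn,0\}$ and $\tau_2=\max\{-\bb\cdot\bn,0\}$. Then (a) holds on every element, and
\[
t_1=t_2=\frac1{2|\partial K|}\int_{\partial K}|\bb\cdot\bn| .
\]
By shape regularity, the mean of $|\bm b\cdot\bn|$ on $\partial K$ is comparable to $|\bm b|$ for constant vectors $\bm b$. Since $\bb$ is Lipschitz, $\rho_i\approx m_i\approx|\bb|+h$. Hence
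\[
\mathbb E_\infty\approx h^{k+1}\Big\|\frac1{|\bb|+h}\Big\|,\qquad\mathbb F_\infty\approx h^{k+1}.
\]
The rate is therefore determined by how the velocity vanishes. Table \ref{tab} lists four cases on the unit square. The first two are the planar fields used in the experiments of \cite{HSSZZ}. The downwind choice $\tau_1=\min\{\bb\cdot\bn,0\}$, $\tau_2=\min\{-\bb\cdot\bn,0\}$ also satisfies (a) and has the opposite means, so it has the same rates.
\end{example}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
$\bb$ & zeros of $\bb$ & $\mathbb E_\infty$, up to constants\\ \hline
$[1,1]$ & none & $h^{k+1}$\\ \hline
$[x_2,x_1]$ & one corner & $h^{k+1}|\log h|^{1/2}$\\ \hline
$[x_2(1-x_2),0]$ & two walls (Poiseuille flow) & $h^{k+1/2}$\\ \hline
$[x_2^a,0]$, $a\ge1$ & one wall, to order $a$ & $h^{k+1/(2a)}$\\ \hline
\end{tabular}
\caption{Example \ref{upwind}: exact rates for pure upwinding on the unit square.}\label{tab}
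\end{table}

\section{Conclusions}

For uniformly bounded, facewise uniformly Lipschitz stabilizations on quasi-uniform simplicial meshes, the HDG method of \cite{HSSZZ} satisfies the optimal estimate \eqref{optimal} exactly when the element-boundary means of $\tau_1$ and $\tau_2$ stay away from zero. Positivity is not needed. The relation $\tau_1=\tau_2+\bb\cdot\bn$ has a different role: it keeps the system well posed where the means degenerate.

These results concern sufficiently fine meshes with fixed diffusion, and they say nothing about the convection dominated regime. The proofs also use the simplex in an essential way, through Lemmas \ref{trace} and \ref{flat}. We do not know the corresponding condition for general polyhedral elements, or for sign-changing stabilizations of size $1/h$.

\section*{Appendix}

We prove Lemma \ref{garding} for $k=0$. In this case $\|v\|$ does not control $\|v^\sharp\|$. We show that the stabilization acts on $v^\flat$ as a bounded drift, and then use a compactness argument of the kind familiar for noncoercive problems.

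Since $\widehat v=v^\flat-[v^\flat]$ and $\nabla w^\flat=\bm0$,
\[
a_i(v,w^\flat)=(\G v,\G w)+\langle\tau_iv+(\bb_i\cdot\bn-\tau_i)(v^\flat-[v^\flat]),[w^\flat]\rangle_{\dT}.
\]
Define a piecewise constant vector field by
\[
\bm b|_K=\frac1{|K|}\sum_{e\subset\partial K}(\bm x_{\partial K}-\bm x_e)\int_e(\bb_i\cdot\bn-\tau_i).
\]
Then $|\bm b|\lesssim1$. By \eqref{k0jump},
\begin{equation}\label{drift}
|a_i(v,w^\flat)-(\G v+v^\flat\bm b,\G w)|\lesssim(\|v\|+h\|\G v\|)\|\G w\| .
\end{equation}

Suppose the lemma is false. Then there are uniformly shape-regular meshes with $h_n\to0$, stabilizations satisfying \textbf{(H1)}, and functions $v_n$ with $\|\G v_n\|=1$, for which the right side in the lemma tends to zero. By \eqref{drift},
\begin{equation}\label{limit}
\sup_{\|\G w\|=1}|(\G v_n+v_n^\flat\bm b_n,\G w)|\to0 .
\end{equation}
The functions $v_n^\flat$ are bounded in the broken $H^1$ norm, by the proof of Lemma \ref{flat}. Such a sequence is relatively compact in $L^2(\Omega)$, by the discrete Rellich theorem \cite[Chapter 5]{DPE}. Along a subsequence, $v_n^\flat\to V$ in $L^2$, $\G v_n$ converges weakly in $L^2$, and $\bm b_n\to\bm b_\infty$ weakly-$*$ in $L^\infty$. For $\bm\varphi\in[C_c^\infty(\mathbb R^d)]^d$, \eqref{defG} gives
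\[
(\G v_n,\bm\varphi)+(v_n^\flat,\nabla\cdot\bm\varphi)=\langle[v_n^\flat],(\bm\varphi-P\bm\varphi)\cdot\bn\rangle_{\partial\mathcal T_{h_n}}\to0 .
\]
So the extension of $V$ by zero lies in $H^1(\mathbb R^d)$. Thus $V\in H_0^1(\Omega)$, and the weak limit of $\G v_n$ is $\nabla V$.

For $\psi\in C_c^\infty(\Omega)$, apply \eqref{limit} to $w=I\psi$. Since $\G I\psi=P\nabla\psi\to\nabla\psi$ uniformly, we obtain
\[
(\nabla V,\nabla\psi)+(V,\bm b_\infty\cdot\nabla\psi)=0 .
\]
By density, this holds for all $\psi\in H_0^1(\Omega)$. For any bounded drift, the equation $-\Delta\psi+\bm b_\infty\cdot\nabla\psi=V$ has a weak solution $\psi\in H_0^1(\Omega)$ \cite[Theorem 8.3]{GT}. This choice of $\psi$ gives $\|V\|^2=0$. Therefore $v_n^\flat\bm b_n\to\bm0$ in $L^2$. Taking $w=v_n$ in \eqref{limit} now gives $\|\G v_n\|\to0$, a contradiction. \qed

\end{document}
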